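# The Price of Freshness-Agnostic Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caches that serve time-sensitive data often run replacement policies that take no account of freshness. In this paper, we determine how much the best such policy loses. We use the model of Poojary, Moharir and Jagannathan, with $n$ contents, a cache of size $m$, independent requests and a freshness parameter $F$ common to all contents. A freshness-agnostic policy may know the popularities, but its decisions depend neither on $F$ nor on which copies turn out to be stale. We first show that, in the worst case over popularities and $F$, the best agnostic policy retains a fraction $(1+o(1))\ln\ln N/\ln N$ of the optimal hit probability as $N=n/m\to\infty$, uniformly in $m$. Next, for Zipf requests with parameter $0<\beta<1/2$, we show that the fraction retained at the worst $F$ has order $(\ln N)^{-(1-2\beta)/(1-\beta)}$, and we find the leading constant when $m$ also grows. In this range, the Least Popular and LRU policies guarantee only a polynomially small fraction. For $\beta=0$ and $\beta\ge1/2$, a constant fraction is attainable. Finally, we give an example in which every agnostic policy has at least $1.29$ times the optimal miss probability for some $F$, although the optimal hit probability there is close to one.

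## I. Introduction

A cached sensor reading can answer a request only while it is recent enough for the application asking for it. A cache that holds such data therefore loses hits both by evicting useful copies and by keeping copies that have become useless.

Poojary, Moharir and Jagannathan [1] modelled this situation and divided policies into two classes. *Freshness-agnostic* policies, such as Least Popular (LP) and Least Recently Used (LRU), decide what to store without regard to staleness. *Freshness-aware* policies use the freshness specifications in these decisions. Their work is motivated by the expectation that agnostic policies are sub-optimal, and they support it by comparing particular members of the two classes.

Such comparisons leave open whether the loss comes from LP and LRU or from ignoring freshness. We answer this question when all contents share one freshness parameter. A better agnostic policy reduces the polynomial worst-case loss of LP and LRU to a sub-logarithmic one, and no agnostic policy can improve on it, even in the leading constant.

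### A. Related Work

Without freshness constraints, retaining the most popular contents is optimal under independent requests [2]. With them, [1] gives a universal upper bound on hit-rates, exact hit-rates for LP and an approximation for LRU. It also shows that LP is asymptotically optimal for Zipf parameter $\beta>1$ when the cache size and the freshness parameter both grow. Hasslinger *et al.* [3] analyze LRU, LFU and FIFO under validity limits and propose a score-based policy that uses those limits. Berger *et al.* [4] give exact analyses of timer-driven caches.

For adversarial requests, paging with expiration times was studied by Kimbrel [5] and Gopalan *et al.* [6]. The latter show that minimal adaptations of marking algorithms have competitive guarantees similar to those in ordinary paging, and present this as support for ignoring expiration times in practice. Their benchmark is the cost of an offline algorithm. Ours is the best online policy, which isolates the value of knowing the freshness parameter. We know of no earlier bound that separates the whole agnostic class from this benchmark.

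Several of our tools are borrowed. Timers are tuned to target occupancies in [7], and randomized timers in a finite buffer are treated as a loss system in [8]. Admission guided by a linear relaxation appears in [9]. Dividing a resource among geometric scales is a familiar source of logarithmic guarantees in simultaneous optimization; see, for example, [10].

### B. Our Contributions

Let $N=n/m$. All results assume independent requests and a common freshness parameter.

(i) For every $m$ and all large $N$, we construct popularities on which every agnostic policy retains at most $(1+o(1))\ln\ln N/\ln N$ of the optimal hit probability, for some freshness parameter.

(ii) We give an agnostic policy which, knowing the popularities, attains this fraction for every popularity law and every freshness parameter.

(iii) For each fixed Zipf parameter $\beta$, we determine the order of the best guaranteed fraction as $N\to\infty$. It tends to zero exactly when $0<\beta<1/2$. In that range we obtain the leading constant as $m,N\to\infty$, and show that LP and LRU lose a power of $N$.

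(iv) We show that the best worst-case factor for the *miss* probability lies between $4/(1+3\ln2)\approx1.299$ and $2$. We do not close this gap.

### C. Organisation

Sections II and III define the model and the metrics. Section IV treats arbitrary popularities, Section V treats Zipf requests, and Section VI treats the miss probability. Proofs are collected in Section VII, and Section VIII concludes.

## II. System Model

### A. Server and Storage Model

There are $n$ unit-size contents and a cache of size $m<n$. Time is slotted, and $S_t$ is the set of contents cached at the start of slot $t$. We have $S_1=\emptyset$ and $|S_t|\le m$.

### B. Request Arrival Model

One request $X_t$ arrives in each slot. Requests are independent, with $\mathbb P(X_t=i)=p_i$ and $p_1\ge\dots\ge p_n>0$. We write $u_i=p_1+\dots+p_i$ and $u_0=0$. Note that $u_m\ge 1/N$.

All contents have the same freshness parameter $F\ge2$. We work with the *lifetime* $L=F-1$. As in the analysis of [1], a copy fetched in slot $s$ is fresh in slots $s+1,\dots,s+L$.

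### C. Service Model

A request is a *hit* if a fresh copy of the content is cached. Otherwise it is a *miss*, and a new copy is fetched, overwriting any stale one. There are no other fetches. The policy then chooses $S_{t+1}\subseteq S_t\cup\{X_t\}$, using the requests so far and private randomness. It may know $p$.

A policy is *agnostic* if it uses the same rule for choosing the sets $S_t$ at every $L$. In particular, it does not react to whether a cached copy was stale. LP, which retains the $m$ most popular contents (ties broken by index), is agnostic. So are LRU and FIFO.

*Remark 1.* If the specifications $F(i)$ may vary arbitrarily with the content, no agnostic policy can guarantee more than $m/n$ of the optimum. Take equal popularities, give a very large $F(i)$ to the $m$ contents that the policy stores least often, and set $F(i)=1$ elsewhere. A common parameter excludes this degenerate example.

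## III. System Performance Metrics

The hit probability of a policy $\mathcal A$ is
$$H_{\mathcal A}(L)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P(\text{hit in slot }t).$$
Let $H^*(L)$ be its supremum over all policies, including those designed for this $L$. The fraction of the optimum that an agnostic policy can guarantee is
$$\rho^*(p,m)=\sup_{\mathcal A\text{ agnostic}}\ \inf_{L\ge1}\ \frac{H_{\mathcal A}(L)}{H^*(L)}.$$
The miss probabilities are $M_{\mathcal A}=1-H_{\mathcal A}$ and $M^*=1-H^*$.

## IV. Performance Limits of Freshness-Agnostic Policies

### A. A Bound on All Agnostic Policies

For a vector $y\ge0$, define
$$G_y(L)=\sum_{i=1}^n p_i\min(y_i,\,p_iL).$$
Here $y_i$ represents the fraction of time for which content $i$ is stored.

**Lemma 1.** *For every agnostic policy $\mathcal A$, there is a $y\in[0,1]^n$ with $\sum_i y_i\le m$ such that $H_{\mathcal A}(L)\le G_y(L)$ for all $L$.*

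A single vector $y$ must thus serve all lifetimes. Long lifetimes favour a few popular contents. Short lifetimes favour a large pool of less popular contents, which supplies new copies more often. The next theorem exploits this conflict at many scales.

**Theorem 1.** *There are absolute constants $C$ and $N_0$ such that, whenever $m\ge1$ and $N=n/m\ge N_0$, some popularity law $p$ satisfies*
$$\rho^*(p,m)\le\frac{\ln\ln N+3\ln\ln\ln N+C}{\ln N}.$$

The same construction gives a lower bound on memory.

**Corollary 1.1.** *For all large $N$, there is a popularity law on which an agnostic policy needs a cache of size $\Omega(m\ln N)$ to obtain, at every $L$, half the optimal hit probability of a cache of size $m$.*

### B. Harmonic Timer Policy

We first show how to realize $G_y$ approximately under the hard capacity constraint. For $0<\varepsilon<1/2$, call $y\ge0$ *$\varepsilon$-admissible* if
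$$\max_i y_i\le\varepsilon,\qquad \sum_i y_i\le(1-2\varepsilon)m.$$
A *timer of mean $\mu$* is a random integer $\tau\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\mu$. If started in slot $s$, it *covers* slots $s+1,\dots,s+\tau$. Timers are drawn independently.

**Partitioned rule.** Assign the contents one at a time to $m$ cells, always choosing a cell of least total $y$-weight. When content $i$ is requested and its cell is empty, start a timer of mean $y_i/(\varepsilon p_i)$. Hold $i$ in the cell during the covered slots.

**Shared rule.** Every request for $i$ starts a timer of mean $y_i/p_i$. Accept the timer if fewer than $m$ earlier timers, accepted or not, cover the current slot. Hold a content while one of its accepted timers covers the slot.

Both rules are agnostic.

**Lemma 2.** *If $y$ is $\varepsilon$-admissible, both rules respect the cache size, and for every $L$:*

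*(a) the partitioned rule has $H(L)\ge\sum_i p_i\min(y_i,\varepsilon p_iL)\ge\varepsilon G_y(L)$;*

*(b) the shared rule has $H(L)\ge\big(1-\varepsilon-\frac1{4\varepsilon^2m}\big)G_y(L)$.*

**Harmonic Timer definition.** Choose $K\ge1/u_m$ and $0<\varepsilon<1/3$, and put $c=(1-3\varepsilon)/\ln K$. We require $2c\le\varepsilon$. Run one of the two rules with
$$y_i=\varepsilon\quad(i\le m),\qquad y_i=cm\ln\frac{u_i}{u_{i-1}}\quad(i>m).\tag{1}$$
Outside the top $m$ contents, the timer is thus roughly inversely proportional to the *cumulative* popularity $u_i$.

**Theorem 2.** *There are absolute constants $C$ and $K_0$ such that, for every $p$, $m$ and $K\ge\max(K_0,1/u_m)$, the partitioned Harmonic Timer policy with $\varepsilon=1/\ln\ln K$ satisfies*
$$\frac{H(L)}{H^*(L)}\ge\frac{\ln\ln K-\ln\ln\ln K-C}{\ln K}\qquad\text{for all }L.$$

Taking $K=N$ and using Theorem 1, we obtain, as $N\to\infty$ and uniformly in $m$,
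$$\inf_p\rho^*(p,m)=\frac{\ln\ln N+O(\ln\ln\ln N)}{\ln N}.$$
Theorem 2 also shows that a large loss requires $u_m$ to be small, and hence all hit probabilities to be small. Section VI considers the opposite regime.

The agnostic template of [1, Algorithm 1] evicts only to make room for a fetched content, whereas our rules may evict earlier. The following lemma shows that the difference is harmless.

**Lemma 3.** *Let $(S_t)$ and $(S'_t)$ be cache trajectories on the same requests. If $i\in S_t$ implies $i\in S'_t$ for all $t$, then for every $L$ and every horizon, $S'$ has no more misses on $i$ than $S$. Consequently, every agnostic policy can be made to evict only when space is needed, without losing hits.*

*Remark 2.* Theorem 1 also limits fully informed policies that serve several applications. Suppose that each request carries its own lifetime, drawn independently from a fixed distribution and visible to the policy. Interpret $H_{\mathcal A}(L)$ as the hit probability of requests carrying $L$. The proofs of Lemmas 1 and 2 are unchanged. If each lifetime used in the proof of Theorem 1 has positive probability, some application therefore receives at most the stated fraction of its own $H^*(L)$. The policy of Theorem 2 gives its guarantee to all applications at once.

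## V. Asymptotic Analysis under Zipf Requests

Let $p_i\propto i^{-\beta}$, with $\beta$ fixed. Implied constants may depend on $\beta$.

**Theorem 3.** *(a) If $0<\beta<1/2$, then as $N\to\infty$, uniformly in $m$,*
$$\rho^*(p,m)=\Theta\Big((\ln N)^{-\frac{1-2\beta}{1-\beta}}\Big).$$
*If also $m\to\infty$, at any rate, then*
$$\rho^*(p,m)=(1+o(1))\,\frac{1-\beta}{\beta}\,\big((1-\beta)\ln N\big)^{-\frac{1-2\beta}{1-\beta}}.$$
*(b) If $\beta=0$ or $\beta\ge1/2$, then $\rho^*(p,m)\ge1/20$ for all $m<n$.*

The threshold $1/2$ arises because a rarely requested content can contribute about $p_i^2L$ to the hit probability. For $\beta<1/2$, the sum of these terms is dominated by the least popular contents worth storing, and which contents those are depends on $L$.

The traditional policies fall far below the limit in Theorem 3, even if the better of them is chosen after $L$ is revealed.

**Theorem 4.** *Let $0<\beta<1/2$. For every $m$ and all large $N$, there is an $L$ such that*
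$$H_{LP}(L)+H_{LRU}(L)=O\Big(N^{-\frac{\beta(1-2\beta)}{1-\beta}}\Big)H^*(L).$$

For example, at $\beta=1/3$, LP and LRU guarantee only $O(N^{-1/6})$. The best agnostic guarantee is asymptotic to $\sqrt{6/\ln N}$ as $m,N\to\infty$.

## VI. Miss Probability of Freshness-Agnostic Policies

When hit probabilities are close to one, their ratio says little about the load on the back-end. The miss probability then reveals a further unavoidable loss.

**Theorem 5.** *(a) For all $p$, $m$ and $L$, we have $M_{LP}(L)\le2M^*(L)$.*

*(b) For every $\delta>0$, there are $m$ and $n$ such that, with equal popularities, every agnostic policy $\mathcal A$ has a lifetime $L$ with $H^*(L)\ge1-\delta$ and*
$$M_{\mathcal A}(L)\ge\Big(\frac4{1+3\ln2}-\delta\Big)M^*(L).$$

The mechanism differs from that of Theorem 1. An aware policy can evict a copy just before it expires. An agnostic policy cannot align its evictions with the expiry times for all lifetimes at once.

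## VII. Proof of Main Results

### A. Proof of Lemma 1 and Bounds on the Optimum

The request $X_t$ is independent of the cache state at the start of slot $t$. A fresh copy of $i$ is present only if $i\in S_t$ and $i$ was requested in the preceding $L$ slots. Hence
$$\mathbb P(\text{hit in slot }t)\le\sum_i p_i\min\big(\mathbb P(i\in S_t),\,p_iL\big).$$
Choose a sequence of horizons along which each time average of $\mathbb P(i\in S_t)$ converges, and call the limits $y_i$. Neither the sequence nor $y$ depends on $L$. Averaging and using concavity of the minimum proves the lemma. ∎

For a fixed $L$, this argument applies to every policy. We record its consequences.

Define step functions $q(v)=p_i$ and $\phi(v)=y_i/p_i$ for $v\in(u_{i-1},u_i]$, both zero for $v>1$. Then
$$G_y(L)=\int_0^1 q(v)\min(\phi(v),L)\,dv,\qquad\int_0^1\phi\le m.\tag{2}$$
Since $q$ is non-increasing,
$$H^*(L)\le L\int_0^{m/L}q,\qquad H^*(L)\le u_m.\tag{3}$$
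Put $\bar q=\min(q,p_m)$ and $D(L)=\sum_{i\le m}p_i\min(1,p_iL)$. Treating the top $m$ contents separately gives
$$H^*(L)\le D(L)+L\int_0^{m/L}\bar q.\tag{4}$$
Finally,
$$D(L)\ge u_m\min(1,p_mL)\ge p_m\min(m,Lu_m).\tag{5}$$

### B. Proof of Lemma 2

Since $L$ is an integer, a timer of mean $\mu$ satisfies $\mathbb E\min(\tau,L)=\min(\mu,L)$.

*(a)* Each cell holds at most one content. Its total weight is at most $\sum_i y_i/m+\max_i y_i\le1-\varepsilon$.

A cell evolves in i.i.d. cycles. Each cycle consists of one empty slot, followed by the slots covered by any timer that the cell starts in that slot. The mean cycle length is at most $1+(1-\varepsilon)/\varepsilon=1/\varepsilon$.

Every timer starts with a newly fetched copy. The expected number of slots per cycle in which $i$ is fresh is therefore at least $\min(y_i/\varepsilon,p_iL)$. The renewal-reward theorem gives the claim.

*(b)* Among the accepted timers covering a given slot, consider the one started last, say in slot $s$. All the others cover $s$, so there are at most $m-1$ of them. Thus the capacity is respected.

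Let $W_s$ count all earlier timers covering slot $s$. It is a sum of independent indicators, one for each earlier slot, with mean at most $\sum_i y_i\le(1-2\varepsilon)m$. Chebyshev's inequality gives
$$\mathbb P(W_s\ge m)\le\frac1{4\varepsilon^2m}.$$
Also, an earlier timer for $i$ covers $s$ with probability at most $y_i\le\varepsilon$.

These two events depend only on earlier slots. If neither occurs and $X_s=i$, then a new copy is fetched, its timer $\tau$ is accepted, and $i$ is fresh for the next $\min(\tau,L)$ slots. Timers of this kind for the same content cover disjoint sets of slots. Hence $i$ is fresh for a long-run expected fraction of time at least
$$\Big(1-\varepsilon-\frac1{4\varepsilon^2m}\Big)\min(y_i,p_iL).$$
Multiplying by $p_i$ and summing completes the proof. ∎

### C. Proof of Lemma 3

The first request for $i$ misses under both trajectories. Let $s<t$ be consecutive misses on $i$ under $S'$. It suffices to show that $S$ misses on $i$ somewhere in $(s,t]$.

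If it does not, then $S$ serves slot $t$ with a copy fetched no later than $s$ and held ever since. Thus $t-s\le L$, and $i\in S_v\cap S'_v$ for $s<v\le t$. The copy fetched by $S'$ in slot $s$ then gives a hit in slot $t$, a contradiction.

For the last assertion, simulate $S$ and maintain $S'_t\supseteq S_t$. When $X_t\notin S'_t$, insert it if there is room. If the cache is full and $X_t\in S_{t+1}$, replace a member of $S'_t\setminus S_{t+1}$, which exists because $|S_{t+1}|\le m$. Otherwise leave the cache unchanged. ∎

### D. Proof of Theorem 1 and Corollary 1.1

**Proof Outline:**

1. We build classes of contents whose sizes grow much faster than their popularities decay.
2. For each class, we choose a lifetime at which it can nearly fill the cache with fresh copies.
3. At that lifetime, earlier classes supply few fresh copies and later classes earn few hits. An agnostic policy must therefore divide its space among all the classes.

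*Proof.* Let $d>2$, let $b\ge2d^2$ be an integer, and suppose that $J=\lfloor\ln(N/2)/\ln b\rfloor\ge1$.

For $1\le j\le J$, class $j$ has $mb^j$ contents. These number at most $2mb^J\le n$ in total, and the remaining contents form class $J+1$. Each content of class $j$ has popularity $\pi_j\propto d^{-j}$. For $j\le J$, set
$$L_j=\Big\lceil\frac d{b^j\pi_j}\Big\rceil\le\frac{2d}{b^j\pi_j},$$
where the inequality uses $b^j\pi_j\le1$.

Take $\varepsilon=1/d$. The vector equal to $(1-2\varepsilon)b^{-j}$ on class $j$ and zero elsewhere is $\varepsilon$-admissible. Since $\varepsilon\pi_jL_j\ge b^{-j}$, Lemma 2(a) gives
$$H^*(L_j)\ge(1-2/d)\,m\pi_j.\tag{6}$$

Now let $\mathcal A$ be agnostic, with a cache of size $\sigma m$. Take $y$ from Lemma 1 and let $Y_l$ be its sum over class $l$, so that $\sum_lY_l\le\sigma m$. Bound $\min(y_i,p_iL_j)$ by $p_iL_j$ in classes $l<j$, and by $y_i$ in the others. This gives
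$$\frac{H_{\mathcal A}(L_j)}{m\pi_j}\le2d\sum_{l<j}\Big(\frac{d^2}b\Big)^{j-l}+\sum_{l\ge j}d^{\,j-l}\frac{Y_l}m.$$
The first term is at most $4d^3/b$. The second, summed over $j\le J$, is at most $\sigma/(1-1/d)$. By (6), some $j$ satisfies
$$\frac{H_{\mathcal A}(L_j)}{H^*(L_j)}\le\frac1{1-2/d}\Big(\frac{4d^3}b+\frac{\sigma}{J(1-1/d)}\Big).\tag{7}$$

For Theorem 1, take $\sigma=1$, $d=\ln\ln N$ and $b=\lceil d^3\ln N\rceil$. Then $1/J=(d+3\ln d+o(1))/\ln N$, so the right side of (7) is $(d+3\ln d+O(1))/\ln N$.

For the corollary, take $d=4$ and $b=2^{11}$. The right side is then $1/4+8\sigma/(3J)$. It reaches $1/2$ only if $\sigma\ge3J/32=\Omega(\ln N)$. ∎

### E. Proof of Theorem 2

For large $K$, the requirements $\varepsilon<1/3$ and $2c\le\varepsilon$ hold. For $i>m$, we have $y_i\le cmp_i/u_{i-1}\le c$. The logarithms in (1) telescope, so
$$\sum_i y_i\le\varepsilon m+cm\ln K=(1-2\varepsilon)m.$$
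Thus $y$ is admissible. Moreover, for $i>m$ and any $\ell>0$,
$$\min(y_i,p_i\ell)\ge\int_{u_{i-1}}^{u_i}\min(cm/v,\ell)\,dv.\tag{8}$$

Fix $L$, and put $w=m/L$ and $g(v)=\min(cm/v,\varepsilon L/2)$. Lemma 2(a) and (8) give
$$H(L)\ge\varepsilon D(L)+\int_{u_m}^\infty\bar qg.$$
By (5),
$$\int_0^{\min(u_m,w)}\bar qg\le\frac\varepsilon2\,p_m\min(Lu_m,m)\le\frac\varepsilon2D(L).$$
Therefore $H(L)\ge\frac\varepsilon2D(L)+\int_0^w\bar qg$.

The mean of $g$ on $[0,w]$ is $rL$, where
$$r=c\Big(1+\ln\frac\varepsilon{2c}\Big).$$
Since $g\le\varepsilon L/2$, we have $r\le\varepsilon/2$. Both $\bar q$ and $g$ are non-increasing, so Chebyshev's integral inequality gives $\int_0^w\bar qg\ge rL\int_0^w\bar q$. By (4), $H(L)\ge rH^*(L)$.

With $\varepsilon=1/\ln\ln K$, we have $r=(\ln\ln K-\ln\ln\ln K+O(1))/\ln K$. ∎

### F. Proof of Theorem 3(a)

**Proof Outline:**

1. We evaluate $H^*$ over a wide range of lifetimes.
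2. We average an agnostic policy's ratio over this range and apply Hölder's inequality.
3. We show that the allocation (1) meets the resulting bound at every lifetime.

*Proof.* Write $p_i=i^{-\beta}/Z$, $\alpha=1-\beta$ and $a=\beta/\alpha\in(0,1)$. Define
$$Q(v)=\frac{(\alpha Zv)^{-a}}Z,\qquad V(w)=\frac mw\int_0^wQ=\frac{mQ(w)}{1-a}.$$
Integral comparison gives $((i+1)^\alpha-1)/\alpha\le Zu_i\le i^\alpha/\alpha$, and also $Zu_i\ge i^\alpha$. It follows that
$$mp_m\le u_m\le mp_m/\alpha,\qquad Q(u_m)\le\alpha^{-a}p_m,\qquad \lambda:=\ln(1/u_m)=\alpha\ln N+O(1).\tag{9}$$
For $v\in(u_{i-1},u_i]$, we have $\alpha Zv\le i^\alpha\le\alpha Zv+1$. Hence, for any $\theta>0$,
$$q\le Q\ \text{ everywhere},\qquad q\ge\kappa_\theta Q\ \text{ on }[\theta u_m,1],\tag{10}$$
where $\kappa_\theta=(1+1/(\alpha\theta m^\alpha))^{-a}$. For fixed $\theta$, this factor is bounded away from zero, and it tends to $1$ as $m\to\infty$.

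By (3), $H^*(L)\le V(m/L)$. By (9), the asymptotic value claimed in the theorem is $(1+o(1))\lambda^{a-1}/a$.

**Step 1: the optimum.** Let $I=[\lambda u_m,1/\lambda]$. For $w\in I$, put $L_w=\lfloor m/w\rfloor\ge(1-1/\lambda)m/w$.

Fix $0<\varepsilon\le1/5$. Set $y_i=p_iL_w$ if $i>m$ and $u_i\le(1-2\varepsilon)w$, and $y_i=0$ otherwise. For $i>m$, we have $p_i\le u_m/m\le w/(\lambda m)$. So for large $N$, the vector $y$ is admissible, and $\phi=L_w$ throughout $[\varepsilon w,(1-3\varepsilon)w]\subseteq[u_m,1]$. By (2) and (10),
$$G_y(L_w)\ge\kappa_1(1-1/\lambda)\big((1-3\varepsilon)^{1-a}-\varepsilon^{1-a}\big)V(w).$$
Apply Lemma 2(a) with $\varepsilon=1/5$, and Lemma 2(b) with arbitrarily small fixed $\varepsilon$. Uniformly in $w\in I$, we obtain
$$H^*(L_w)=\Omega(V(w)),\qquad H^*(L_w)\ge(1-o(1))V(w)\ \text{ if }m\to\infty.\tag{11}$$

**Step 2: every agnostic policy.** Take $y$ from Lemma 1. By (2) and (10),
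$$\frac{H_{\mathcal A}(L_w)}{V(w)}\le\Big(\frac{u_m}w\Big)^{1-a}+\frac{1-a}m\int_{u_m}^1\Big(\frac wv\Big)^a\min\Big(\phi(v),\frac mw\Big)dv.$$
Integrate over $I$ against $dw/w$. The first term contributes at most $1/(1-a)$. For the second, splitting the integral at $w=m/\phi$ gives
$$\int_0^\infty w^{a-1}\min(\phi,m/w)\,dw=\frac{m^a\phi^{1-a}}{a(1-a)}.$$
By Hölder's inequality, the second term therefore contributes at most
$$\frac1a\int_{u_m}^1\Big(\frac{\phi(v)}m\Big)^{1-a}v^{-a}dv\le\frac1a\Big(\int_{u_m}^1\frac\phi m\Big)^{1-a}\Big(\int_{u_m}^1\frac{dv}v\Big)^a\le\frac{\lambda^a}a.$$
Since $\int_Idw/w=\lambda-2\ln\lambda$, some $w\in I$ satisfies
$$H_{\mathcal A}(L_w)\le(1+o(1))\frac{\lambda^{a-1}}aV(w).$$
Together with (11), this proves both upper bounds on $\rho^*$.

**Step 3: attainment.** Fix $0<\varepsilon<1/3$ and use (1) with $K=1/u_m$, so that $c=(1-3\varepsilon)/\lambda\to0$. As in Section VII-E, $y$ is admissible for large $N$ and satisfies (8). Fix a small $\eta\in(0,1)$, and take $N$ large enough that $\eta u_m\le c\le\eta$.

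For $v\in[\eta^2u_m,u_m]$, (9) gives
$$\phi(v)\ge\frac{\varepsilon}{Q(\eta^2u_m)}\ge\frac{\varepsilon\alpha^a\eta^{2a}}{p_m},\qquad \frac{cm}v\le\frac c{\eta^2p_m}.$$
Thus $\phi(v)\ge cm/v$ on this interval for large $N$. With (8) and (10), and writing $\kappa=\kappa_{\eta^2}$, we get
$$G_y(L)\ge\kappa\int_{\eta^2u_m}^1Q(v)\min(cm/v,L)\,dv.\tag{12}$$
Put $\xi=1-a\eta^{1-a}-(1-a)\eta^a\in(0,1)$. We claim that
$$G_y(L)\ge\kappa\xi\,\frac{c^{1-a}}a\,H^*(L)\qquad\text{for all }L.\tag{13}$$
Write $w=m/L$.

*Case (i): $\eta u_m/c\le w\le1$.* The range of integration in (12) contains $[\eta cw,cw/\eta]$. Splitting this interval at $cw$ gives
$$G_y(L)\ge\kappa\,cmQ(cw)\Big(\frac{1-\eta^{1-a}}{1-a}+\frac{1-\eta^a}a\Big)=\kappa\xi\,\frac{c^{1-a}}aV(w).$$

*Case (ii): $w>1$.* Concavity gives $G_y(L)\ge(L/m)G_y(m)$, while (3) gives $H^*(L)\le(L/m)V(1)$. Case (i) at $w=1$ now yields (13).

*Case (iii): $w<\eta u_m/c$.* By (5),
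$$G_y(L)\ge\varepsilon D(L)\ge\varepsilon mp_m\min(1,u_m/w).$$
By (3) and (9), $H^*(L)\le C_\beta\,mp_m\min(1,(u_m/w)^a)$, where $C_\beta$ depends only on $\beta$. The ratio is therefore at least $\varepsilon(c/\eta)^{1-a}/C_\beta$. This exceeds $c^{1-a}/a$ if $\eta$ is small enough in terms of $\varepsilon$ and $\beta$.

This proves (13). Lemma 2(a) now gives $\rho^*=\Omega(\lambda^{a-1})$ for all $m$. If $m\to\infty$, Lemma 2(b) gives
$$\liminf a\lambda^{1-a}\rho^*\ge(1-\varepsilon)(1-3\varepsilon)^{1-a}\xi.$$
Letting $\eta\to0$ and then $\varepsilon\to0$ completes the proof. ∎

### G. Proof of Theorem 3(b)

For $\beta=0$, use Lemma 2(a) with $\varepsilon=1/3$ and $y_i=m/(3n)$. By (3), $H(L)\ge\min(m,L)/(3n)\ge H^*(L)/3$.

For $\beta\ge1/2$, use Lemma 2(a) with $\varepsilon=1/5$ and $y_i=\varepsilon\min(1,(m/i)^{3/2})$. This vector is admissible, since $\sum_i y_i\le3\varepsilon m$.

Put $\ell=p_mL$ and $D=D(L)$. If $\ell\ge1$, then $H(L)\ge D/5=u_m/5\ge H^*(L)/5$.

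Suppose that $\ell<1$, so that $D\ge mp_m\ell$ by (5). All sums below are restricted to $i\le n$. Let
$$B=L\sum_{m<i\le m/\ell}p_i^2.$$
In this range, $p_iL\le\ell(m/i)^{1/2}\le(m/i)^{3/2}$. Hence $H(L)\ge(D+B)/5$.

Contents with $i>m/\ell^2$ have $p_i\le p_m\ell$, so they contribute at most $mp_m\ell\le D$ under any policy. Thus
$$H^*(L)\le2D+L\sum_{m<i\le m/\ell^2}p_i^2.$$
If $n\le m/\ell$, the last term equals $B$. Otherwise let $f(x)=p_m^2(m/x)^{2\beta}$. Since $xf(x)$ is non-increasing, the last term is at most
$$L\int_m^{m/\ell^2}f\le2L\int_m^{m/\ell}f\le2B+2Lp_m^2\le2B+2D.$$
In both cases, $H^*(L)\le4D+2B\le20H(L)$. ∎

### H. Proof of Theorem 4

We use the notation of Section VII-F. LP eventually stores only contents $1,\dots,m$. For $w\in I$, it follows that
$$H_{LP}(L_w)\le\frac mw\int_0^{u_m}Q=(u_m/w)^{1-a}V(w).$$

For LRU, extend the request sequence into the past, and read it backwards from slot $t-1$ until $m$ distinct contents have appeared. Each request read is new with probability at least $1-u_m$, which is at least $1/2$ for large $N$. So at most $2m$ requests are read in expectation.

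Every member of $S_t$ occurs among these requests. By Wald's identity, $\mathbb P(i\in S_t)\le2mp_i$. Therefore
$$H_{LRU}(L_w)\le2m\sum_i p_i^2\le2V(1)=2w^aV(w).$$

Choose $w=u_m^{1-a}$, which lies in $I$ for large $N$. The two bounds sum to $3u_m^{a(1-a)}V(w)$. By (9), $u_m^{a(1-a)}=\Theta(N^{-\beta(1-2\beta)/(1-\beta)})$, and (11) completes the proof. ∎

### I. Proof of Theorem 5

*(a)* LP holds each content $i\le m$ from its first request onward. By Lemma 3, no policy has fewer misses on these contents, so they contribute at most $M^*(L)$. The other contents contribute at most $1-u_m$, which is at most $M^*(L)$ by (3).

*(b)* We need an elementary inequality. Let $\nu$ be Lebesgue measure on $[1/2,1]$ plus an atom of mass $1/3$ at $1$.

**Lemma 4.** *For every $x>0$, $\int\lceil x/f\rceil\,d\nu(f)\ge x+1/3$.*

*Proof.* The function $\Psi(x)=\int_{1/2}^1\lceil x/f\rceil\,df$ is continuous and piecewise linear for $x>0$, with slope $\sum_{x<l<2x}1/l\le1$. Hence $\Psi(x)+\lceil x\rceil/3-x$ is minimized on each interval $(r-1,r]$ at the integer $r$. It remains to show that $\Psi(r)\ge(2r+1)/3$.

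Direct integration gives $\Psi(r)=r\sum_{l=r}^{2r-1}1/l$. For $r=1,2,3$, the values $1$, $5/3$ and $47/20$ suffice. For $r\ge4$, the trapezoidal bound on $\int_r^{2r}dx/x$ gives $\Psi(r)\ge r\ln2+1/4\ge(2r+1)/3$. ∎

Take $n=(R+1)k$ equally popular contents and $m=Rk$. We let $k\to\infty$ and then $R\to\infty$. For $f\in[1/2,1]$, put $j=\lfloor fR\rfloor$ and $L_f=jn$.

**An aware policy.** At the end of every $j$-th slot, drop the next content in a fixed cyclic order, if it is present. Admit a missed content whenever there is room. Each content is scheduled to be dropped once every $L_f$ slots, so no copy becomes stale. Admissions occur at long-run rate at most $1/j$, and every other miss requires a full cache.

For $t>L_f$, let $U_t$ count the contents not requested since their last scheduled drop. All of these are absent. The numbers of slots since the $n$ drops, in increasing order, are at most $j,2j,\dots,nj$. Thus
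$$\frac{\mathbb EU_t}n\ge\frac1n\sum_{l=1}^n\Big(1-\frac1n\Big)^{lj}\ \longrightarrow\ \frac{1-e^{-j}}j\ge\frac{1-e^{-R}}R>\frac1{R+1}.$$
The indicators in $U_t$ have non-positive pairwise covariances, because $1-2/n\le(1-1/n)^2$. So $\operatorname{Var}U_t\le n$.

A full cache forces $U_t\le n/(R+1)$. By Chebyshev's inequality, this has probability $O(1/n)$ for fixed $R$. Consequently, uniformly in $f$,
$$M^*(L_f)\le\frac{1+o(1)}{fR},\qquad\text{and so}\qquad\int M^*(L_f)\,d\nu\le\frac{\ln2+1/3+o(1)}R.\tag{14}$$

**Any agnostic policy.** Fix a horizon $T$. Divide the requests for each content into *runs*, starting a new run whenever the content is requested while absent. The runs do not depend on the lifetime. They contain $T$ requests in total. Their expected number is at least $T/(R+1)$, since each request finds its content absent with probability at least $1-m/n$.

Let $R'=R+R^{2/3}$. Let $C_s$ count the requests for $X_s$ in slots $s,\dots,s+L_f$, and put
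$$e_s=\max\big(C_s-\lfloor fR'\rfloor,\,0\big).$$
The variable $C_s-1$ is binomial with mean $j\le fR$. The Chernoff bound therefore gives $\mathbb Ee_s=o(1/R)$, uniformly in $f$ and $n$.

Consider a run of $g$ requests that has $\mu$ misses under lifetime $L_f$. It begins with a miss. A copy fetched in slot $s$ serves at most $C_s\le fR'+e_s$ requests, counting the miss itself. With sums taken over the slots of the run,
$$g\le\mu fR'+\sum_se_s\le\Big(\mu+\sum_se_s\Big)fR'.$$
Since $\mu+\sum_se_s$ is an integer, it is at least $\lceil g/(fR')\rceil$. By Lemma 4, its $\nu$-integral is at least $g/R'+1/3$.

Sum over the runs, take expectations, divide by $T$ and let $T\to\infty$. As $L_f$ takes only finitely many values, we obtain
$$\int M_{\mathcal A}(L_f)\,d\nu\ge\frac1{R'}+\frac1{3(R+1)}-o(1/R)=\frac{4/3-o(1)}R.$$
Comparison with (14) gives an $f$ for which
$$M_{\mathcal A}(L_f)\ge\Big(\frac4{1+3\ln2}-o(1)\Big)M^*(L_f).$$
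The error terms do not depend on $\mathcal A$, and (14) also gives $H^*(L_f)\to1$. ∎

## VIII. Concluding Remarks

We studied how far freshness-agnostic caching can be improved under independent requests and a common freshness parameter. LP and LRU can lose a power of $n/m$ in hit probability, even for Zipf requests. Timers based on cumulative popularity reduce the worst-case loss to a factor $(1+o(1))\ln N/\ln\ln N$, and no agnostic policy does better asymptotically. Under Zipf requests, the unavoidable loss is unbounded exactly when $0<\beta<1/2$. For the miss probability, the best worst-case factor lies between $4/(1+3\ln2)$ and $2$, and its exact value remains open.
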